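\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{\LARGE\bf Reserve Margin and Turbine Model Error in Disturbance Based Unified Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disturbance based unified control estimates the power imbalance with the help of a local turbine model, which is never exact. This paper asks how much model error the scheme tolerates in the presence of control limits. Power flows are linearized, inertia and damping are known, and turbines are stable linear systems. Let $\delta$ be half the $L^1$ distance between the true and the modelled impulse response. The controls converge from every initial state, on every network, if each generator's final set point keeps more than the fraction $\delta$ of its control range away from both limits. Our main result is that this rule is sharp. For any $0<r<\delta<1/2$ there is a network with errors at most $\delta$, margins above $r$ and a locally exponentially stable equilibrium that also has a periodic solution. These networks are complete graphs with low control gains and turbines of high order. No margin is needed if the errors are small in a sector of the complex plane. For the two-lag turbine and governor model this holds when all time constants are known within a factor $1.12$, while a factor $3$ at one generator can already produce a periodic solution.
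\end{abstract}

\section{INTRODUCTION}
A frequency controller has to act through turbines, whose lag can destabilize an integral loop. Unified control \cite{ZMLB}, \cite{MZL} restores frequency and relieves congestion by running a primal-dual algorithm over the network, and it can lose stability once both the turbine and the governor lag are modelled \cite{KCBL}.

Khamisov, Bialek and Dymarsky \cite{KBD} take this lag out of the loop. Each bus estimates its own disturbance, and the algorithm runs on the estimates. Mechanical power is not measured, so the estimator takes it from a local copy of the turbine, much as a Smith predictor does. If the copy is exact, the controller is in open loop. Otherwise the difference between the turbine and its copy is fed back, and this difference is driven by the saturated command.

It is therefore natural to ask how wrong the copy may be. Lemmas 4.6 and 4.7 of \cite{KBD} assert stability and convergence with no condition on its time constants. We show in Section \ref{s:ex} that a condition is needed. The companion paper \cite{KCBL} argues that a small error preserves asymptotic stability, and simulates errors by a factor of two on one network. This does not give a tolerance valid for all networks and disturbances, which is what plug-and-play operation requires.

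We find that the tolerance is set by the reserve that remains after the disturbance. Measure the error of a generator by half the $L^1$ distance $\delta$ between the two impulse responses. Measure its margin $r$ by the distance from its final set point to the nearer control limit, as a fraction of its range. If $\delta<r$ at every generator, the controls converge globally on every network, including congested and infeasible cases (Theorem \ref{t:margin}). If $r<\delta<1/2$, some network with such errors and margins has a periodic solution (Theorem \ref{t:sharp}). Hence there is no positive $L^1$ tolerance that works for all networks and disturbances. Linear analysis does not reveal this: it accepts every $\delta<1/2$, and the equilibrium in our examples is locally exponentially stable.

The counterexamples use turbines of high order. If the errors are small on a sector defined by a damping ratio, the controls converge even when generators end at their limits (Theorem \ref{t:sector}). For the model of \cite{KBD} this allows a factor $1.12$ in every time constant, however different the generators are.

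The closest earlier work concerns the multipliers of O'Shea, Zames and Falb \cite{OS}, \cite{ZF}. The inequality behind Theorem \ref{t:margin} is due to Heath, Carrasco and Altshuller \cite{HCA}, who also noted that a constant offset makes a saturation asymmetric and can lead to cycling. Their condition is sufficient. In their example it certifies an asymmetry ratio below $1.467$, while a cycle is known at $1.586$. For a single discrete-time loop the multiplier test is not necessary \cite{K}. Kharitenko and Scherer \cite{KS} proved that it becomes exact for many copies of the loop, if one may choose a multidimensional nonlinearity coupling the copies. We borrow the idea of using many loops. Here, however, the nonlinearity is a fixed scalar saturation, time is continuous, and the loops may be coupled only through the Laplacian of a graph with positive weights. The new result is that the threshold $\delta=r$ is exact under these restrictions. For linear systems, the analogous principle that stability against all passive environments forces passivity is treated in \cite{KvS}.

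Section \ref{s:model} describes the model and Section \ref{s:idea} the idea of the analysis. The theorems are proved in Section \ref{s:main}. Section \ref{s:ex} applies them to the two-lag turbine, and Section \ref{s:conc} concludes.

\section{The Power System Model}\label{s:model}
\subsection{Notations}
The vector of ones is $\rho$, and $X^\dagger$ is the conjugate transpose of $X$. We write $[v]_a^b=\min\{b,\max\{a,v\}\}$, elementwise for vectors, and $v_+=\max\{v,0\}$. The Fourier transform is $\hat f(\nu)=\int f(t)e^{-i\nu t}dt$. For a function of period $P$ we put $\nu_k=2\pi k/P$ and $f[k]=P^{-1}\int_0^Pf(t)e^{-i\nu_kt}dt$. A translate is denoted by $f^\tau(t)=f(t-\tau)$.

\subsection{Model description}
We use the model of \cite{KBD}, but allow turbines of any order. The network is a connected graph with incidence matrix $C$, diagonal matrix of line parameters $B\succ0$ and Laplacian $L=CBC^T$. Frequency deviations $\omega$ and line flows $p$ satisfy
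\begin{equation}\label{e:phys}
M_j\dot\omega_j=-d_j\omega_j-(Cp)_j+p^M_j+p^D_j,\qquad \dot p=BC^T\omega .
\end{equation}
Here $d_j>0$ and the disturbance $p^D$ is constant. At a generator bus $M_j>0$, and the command $p^C_j$ produces
\[
p^M_j=F_j(s)\,p^C_j\quad\text{(turbine)},\qquad
\tilde p^M_j=\tilde F_j(s)\,p^C_j\quad\text{(its model)}.
\]
Both transfer functions are real, rational and strictly proper, equal $1$ at $s=0$, and are realized with Hurwitz state matrices. At a load bus $M_j=0$ and $p^M_j=\tilde p^M_j=p^C_j$. The disturbance estimate is
\[
q_j=M_j\dot\omega_j+d_j\omega_j+(Cp)_j-\tilde p^M_j=p^D_j+p^M_j-\tilde p^M_j .
\]
The control scheme is
\begin{subequations}\label{e:cnt}
\begin{align}
\dot\eta&=CB(-C^Tu-\overline\mu+\underline\mu-S^T\phi),&\chi&=BC^T\eta,\\
\dot u&=\Gamma^u(C\chi-p^C-q),&p^C&=[W^{-1}u]_{\underline p^C}^{\overline p^C},\\
\dot{\overline\mu}&=\Gamma^{\overline\mu}(\chi-\overline p),&
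\dot{\underline\mu}&=\Gamma^{\underline\mu}(\underline p-\chi),\\
\dot\phi&=\Gamma^\phi(S\chi-\psi).
\end{align}
\end{subequations}
Its parameters have the following meanings:
\begin{itemize}
\item $W=\diag(w_j)\succ0$ contains the costs.
\item $\underline p^C\le0\le\overline p^C$ are the control limits, with $\underline p^C_j<\overline p^C_j$ at generators.
\item $\underline p,\overline p$ are the line limits, and $Sp=\psi$ is the inter-area schedule.
\item The switches $\Gamma$ keep $\lambda=(u,\overline\mu,\underline\mu,\phi)$ in a compact box $\mathcal K\ni0$. They stop a component that is at one of its caps and would move outwards. The caps of $u$ satisfy $\underline K^u<0<\overline K^u$.
\end{itemize}
Together with the turbines and their models, (\ref{e:cnt}) is a projected system with a globally Lipschitz field. It has unique forward solutions and does not depend on the state of (\ref{e:phys}).

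\subsection{Aims of the analysis}
Put $E_j=F_j-\tilde F_j$ and $H_j=1+E_j$, with $E_j=0$ at load buses. Let $e_j$ be the impulse response of $E_j$, so that $\int e_j=0$. By Lemma \ref{l:basic} below, all equilibria share one control vector $p^*$. The \emph{error} and the \emph{margin} of generator $j$ are
\[
\delta_j=\frac12\int_0^\infty|e_j(t)|\,dt,\qquad
r_j=\frac{\min\{p^*_j-\underline p^C_j,\ \overline p^C_j-p^*_j\}}{\overline p^C_j-\underline p^C_j}\in[0,\tfrac12].
\]
If both step responses are monotone, $\delta_j$ is the total variation distance between the impulse responses. At load buses $\delta_j=0$.

We call the scheme \emph{convergent} if $p^C(t)\to p^*$ for every initial state. In that case the damped linear network (\ref{e:phys}) gives $\omega_j\to\rho^T(p^*+p^D)/\sum_ld_l$, which is zero when the equilibrium balances power. We look for conditions on single generators that make the scheme convergent on every network.

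\section{Idea of the analysis}\label{s:idea}
\subsection{The controller as a passive system}
Let $A$ be the matrix obtained by stacking $L$, $BC^T$, $-BC^T$ and $SBC^T$. Put $\xi=(p^D,\overline p,-\underline p,\psi)$ and $y=p^C+p^M-\tilde p^M$. Then (\ref{e:cnt}) reads
\begin{equation}\label{e:comp}
\dot\eta=-A^T\lambda,\qquad \dot\lambda=\Gamma\big(A\eta-\xi-(y,0,0,0)\big),
\end{equation}
and
\begin{equation}\label{e:y}
y_j(t)=p^C_j(t)+\int_0^te_j(\tau)p^C_j(t-\tau)\,d\tau+\text{(free response)}.
\end{equation}
The free response and its derivative decay exponentially. The linear part of (\ref{e:comp}) is skew-symmetric, and $\Gamma$ subtracts a vector normal to $\mathcal K$. Hence any two solutions $x=(\eta,\lambda)$ and $x'$ satisfy, almost everywhere,
\begin{equation}\label{e:pass}
\frac{d}{dt}\,\frac12|x-x'|^2\le-(u-u')^T(y-y').
\end{equation}

If $f=[v/w]_a^b$ and $f'\in[a,b]$, then $(v-wf)(f-f')\ge0$, that is,
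\begin{equation}\label{e:sat}
v(f-f')\ge\frac w2\big(f^2-f'^2+(f-f')^2\big).
\end{equation}
If also $f'=[v'/w]_a^b$, adding two such inequalities gives
\begin{equation}\label{e:coco}
(v-v')(f-f')\ge w(f-f')^2 .
\end{equation}

\begin{lem}\label{l:basic}
An equilibrium $x^*$ exists. Its control vector $p^*$ is unique and does not depend on the $E_j$. Along every solution, $x$ is bounded and Lipschitz on $[0,\infty)$.
\end{lem}
\begin{proof}
At an equilibrium $y=p^C$. The equilibrium equations are then the KKT conditions, with multiplier $\eta$, for maximizing the concave function
\[
-\xi^T\lambda-\sum_j\int_0^{u_j}[v/w_j]_{\underline p^C_j}^{\overline p^C_j}\,dv
\]
over the nonempty polytope $\{\lambda\in\mathcal K:A^T\lambda=0\}$. This gives existence. Uniqueness of $p^*$ follows from (\ref{e:pass}) and (\ref{e:coco}) applied to two equilibria.

Along a solution, $\lambda$, $y$ and $\dot\eta$ are bounded. So there is a constant $c$ with the following property. If $t\ge1$ and $(A\eta(t))_l>c$, then the unprojected rate of $\lambda_l$ exceeds the width of $\mathcal K$ throughout $[t-1,t]$, and $\lambda_l(t)$ is at its upper cap. Likewise $\lambda_l(t)$ is at its lower cap if $(A\eta(t))_l<-c$. Since $0\in\mathcal K$ and the caps of $u$ are nonzero, there are $c',c''>0$ such that
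\[
\frac d{dt}\,\frac12|\eta|^2=-\lambda^TA\eta\le c'-c''|L\eta|,\qquad t\ge1 .
\]
The sum $\rho^T\eta$ is conserved and $\ker L=\mathbb R\rho$. Hence $\eta$ is bounded, and then so is $\dot\lambda$.
\end{proof}

\subsection{Effect of the control limits}
We outline the argument before giving proofs. By (\ref{e:pass}), a generator feeds energy into the controller when $u_j-u_j^*$ and $y_j-p_j^*$ have opposite signs. Let its range have length $1$, and let the command sit at the nearer limit, say $p_j^*+r$. Past commands can shift $y_j$ down by as much as $\delta$. If $\delta>r$, then $y_j-p_j^*$ can be negative at a moment when $u_j$ may be raised at will without changing the command.

This alone does not give an oscillation. Without line limits and caps, the network part of (\ref{e:comp}) is linear and lossless, so it cannot move energy between frequencies. A periodic solution needs the energy to balance at each harmonic separately. We therefore construct a finite fleet of generators that supplies energy at all frequencies (Lemma \ref{l:fleet}), and then a graph that sustains the corresponding motion (Lemma \ref{l:net}). The same restriction works in favour of stability in Theorem \ref{t:sector}, where we weight the frequencies by $|\nu|^\alpha$.

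\section{Stability}\label{s:main}
\subsection{Convergence with a reserve margin}
\begin{theorem}\label{t:margin}
If $\delta_j<r_j$ at every generator with $\delta_j>0$, then the scheme is convergent. This holds for any network, costs, caps, line limits and inter-area schedule.
\end{theorem}
\begin{proof}
Put $v_j=u_j-u_j^*$ and $f_j=p^C_j-p_j^*$ for $t\ge0$, and $f_j=0$ for $t<0$. We first derive, on a finite interval, the inequality of \cite{HCA}.

Fix a generator with $\delta_j>0$ and omit its index. Its set point is interior, so $f=[v/w]_{-a}^{b}$ with $a,b>0$ and $r=\min\{a,b\}/(a+b)$. For $\tau\ge0$ let $f'$ be either $f^\tau$ or $-\frac r{1-r}f^\tau$. In both cases $f'$ takes values in $[-a,b]$ and $\int_0^Tf'^2\le\int_0^Tf^2$. By (\ref{e:sat}), $\int_0^Tvf'\le\int_0^Tvf$. Thus
\[
-\frac{1-r}{r}\int_0^Tvf\le\int_0^Tvf^\tau\le\int_0^Tvf .
\]
The positive and the negative part of $e$ each have integral $\delta$. Therefore
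\[
\int_0^Tv\,(f+e*f)\ge\Big(1-\delta-\delta\,\frac{1-r}{r}\Big)\int_0^Tvf=\Big(1-\frac\delta r\Big)\int_0^Tvf .
\]

By (\ref{e:y}), $y_j-p_j^*$ differs from $f_j+e_j*f_j$ by an exponentially decaying term, and $v_j$ is bounded. Integrate (\ref{e:pass}) with $x'=x^*$ and use (\ref{e:coco}). This gives $f_j\in L^2(0,\infty)$ at every bus. Since $f_j$ is Lipschitz on $[0,\infty)$, it tends to zero.
\end{proof}

\subsection{Networks with a prescribed oscillation}
In this subsection and the next there are no line limits or inter-area constraints, and loads are uncontrolled, $\underline p^C_j=\overline p^C_j=0$. The caps of $u$ are chosen last, large enough not to be reached. The scheme is then
\begin{equation}\label{e:red}
\dot\eta=-Lu,\qquad\dot u=L\eta-y-p^D .
\end{equation}
A periodic solution of (\ref{e:red}) remains a solution if sufficiently wide line limits are added.

We describe a generator by its error $E_j$, a weight $c_j>0$ and a saturation $\sigma_j(v)=[v]_{\underline v_j}^{\overline v_j}$ with $\underline v_j\le0\le\overline v_j$. For a common gain $\varepsilon>0$ it has cost $w_j=1/(\varepsilon c_j)$ and limits $\varepsilon c_j\underline v_j$, $\varepsilon c_j\overline v_j$. Thus $p^C_j=\varepsilon c_j\sigma_j(u_j)$.

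\begin{lem}\label{l:net}
Let $J_0$ generators, a number $\beta$ and real trigonometric polynomials $U_1,\dots,U_{J_0}$ of period $P$, degree at most $N$ and mean zero be given. Suppose that
\begin{equation}\label{e:act}
\Phi_k=\sum_{j=1}^{J_0}c_j\re\Big(U_j[k]^\dagger\,H_j(i\nu_k)\,\sigma_j(\beta+U_j)[k]\Big)<0,\qquad k=1,\dots,N .
\end{equation}
Add $2N$ generators with $E_j=0$ and a given saturation that is linear near $\beta$, and put $J=J_0+2N$. Then for all small $\varepsilon$ there are weights of the added generators, a complete graph on $J(N+1)$ buses and a disturbance with the following properties.
\begin{enumerate}
\item System (\ref{e:red}) has a $P$-periodic solution with $u_j=\beta+U_j+z_j$ at the generators, where $\|z_j\|_{L^2}=O(\varepsilon)$. For an added generator, $U_j$ is a nonzero sinusoid and $\beta+U_j$ lies in the linear range. In particular $p^C$ is not constant.
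\item The disturbance is $p^D=-p^C[0]$.
\item No eigenvector of $L$ vanishes at all generator buses.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The graph.} The buses are pairs $(j,l)$ with $1\le j\le J$ and $0\le l\le N$. Generator $j$ is at $(j,0)$, and $\Pi$ denotes restriction to the generator buses. For a set $\mathcal S$ of buses, let $Q(\mathcal S)$ be the orthogonal projection onto the vectors supported in $\mathcal S$ with sum zero. It is the Laplacian of the complete graph on $\mathcal S$ with weights $1/|\mathcal S|$. Put $\mathcal S_{jk}=\{(j,l):l\le N+1-k\}$ and
\[
L_0=\frac{\nu_1}2Q(\text{all buses})+\sum_{j=1}^J\Big(\frac{\nu_1}2Q(\mathcal S_{j1})+\nu_1\sum_{k=2}^NQ(\mathcal S_{jk})\Big).
\]
All off-diagonal entries of $L_0$ are negative. Nested bases of the following kind go back to Soules \cite{So}.

For $1\le k\le N$, let the $j$th column of $V_k$ be the unit vector supported in $\mathcal S_{jk}$ that has sum zero and is a positive constant on $\mathcal S_{j,k+1}$. Let the columns of $V_0$ be the normalized indicators of the sets $\mathcal S_{j1}$. The matrix $(V_0,\dots,V_N)$ is orthogonal, and $\Pi V_l=\theta_lI$ with $\theta_l>0$. For $k\ge1$ we have $L_0V_k=\nu_kV_k$. The matrix $\Lambda_0=V_0^TL_0V_0$ has eigenvalues $0$ and $\nu_1/2$.

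For real symmetric $J\times J$ matrices $X_1,\dots,X_N$ in a bounded set, define
\[
L=\sum_{l=0}^NV_l\Lambda_lV_l^T,\qquad
\Lambda_k=\big(\nu_k^2I+\varepsilon\nu_k\theta_k^2X_k\big)^{1/2},\quad k\ge1 .
\]
This matrix is symmetric, $L\rho=0$ and $L=L_0+O(\varepsilon)$. For small $\varepsilon$ it is therefore the Laplacian of a complete graph with positive weights. The spectra of the $\Lambda_l$ are disjoint, so each eigenvector has the form $V_lv$. Since $\Pi V_lv=\theta_lv$, item 3 follows.

\emph{Balancing the harmonics.} For each $k\le N$, give two added generators the signals $U_j=a_0\cos\nu_kt$ and $U_j=a_0\sin\nu_kt$, with small $a_0>0$, and a common weight $\gamma_k$. Let $z$ lie in a small ball of the space of $P$-periodic, $\mathbb R^J$-valued $L^2$ functions with mean zero. For $k\ge1$ define
\[
Y_k=\big(c_jH_j(i\nu_k)\,\sigma_j(\beta+U_j+z_j)[k]\big)_{j=1}^J .
\]
For $k\le N$ we have $\re(U[k]^\dagger Y_k)=\Phi_k(z)+\gamma_k\Psi_k(z)$. Both functions are Lipschitz and independent of the added weights, with $\Phi_k(0)=\Phi_k<0$ and $\Psi_k(0)=a_0^2/2$. Choose $\gamma_k=-\Phi_k(z)/\Psi_k(z)$. On a small ball this is positive and Lipschitz in $z$, and $\re(U[k]^\dagger Y_k)=0$.

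Let $\mathsf U$ and $\mathsf Y$ be the $J\times2$ matrices whose columns are the real and imaginary parts of $U[k]$ and of $-iY_k$. The added sinusoids make $\mathsf U$ of rank two. The identity $\re(U[k]^\dagger Y_k)=0$ says that $\mathsf U^T\mathsf Y$ is symmetric. With the pseudoinverse $\mathsf U^+$, put
\[
X_k=\mathsf Y\mathsf U^++(\mathsf Y\mathsf U^+)^T-(\mathsf U^+)^T\mathsf Y^T\mathsf U\mathsf U^+ .
\]
This matrix is symmetric and Lipschitz in $z$, and $X_k\mathsf U=\mathsf Y$. That is,
\begin{equation}\label{e:X}
X_kU[k]=-iY_k .
\end{equation}

\emph{The periodic solution.} Eliminating $\eta$ from (\ref{e:red}) gives $(L^2-\nu_k^2I)u[k]=-i\nu_ky[k]$ for $k\ge1$. If $\Pi u=\beta\rho+U+z$, this equation is
\begin{equation}\label{e:blk}
(\Lambda_l^2-\nu_k^2I)\,V_l^Tu[k]=-i\varepsilon\nu_k\theta_lY_k,\qquad l=0,\dots,N .
\end{equation}
For $l=k\le N$ take $V_k^Tu[k]=U[k]/\theta_k$, which solves (\ref{e:blk}) by (\ref{e:X}). For $l\ne k$ the matrix on the left is invertible, and we solve for $V_l^Tu[k]$. Take also $u[0]=\beta\rho$. The resulting $u$ satisfies $\Pi u=\beta\rho+U+z$ exactly when
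\begin{equation}\label{e:fp}
z[k]=-i\varepsilon\sum_{l\ne k}\theta_l^2\,\nu_k(\Lambda_l^2-\nu_k^2I)^{-1}Y_k,\qquad k\ge1 .
\end{equation}

The matrices $\nu_k(\Lambda_l^2-\nu_k^2I)^{-1}$, $l\ne k$, are $O(1/k)$ and are Lipschitz in $X_l$, uniformly in $k$ and in small $\varepsilon$. The map $z\mapsto(Y_k)$ is Lipschitz from $L^2$ to $\ell^2$. So the right side of (\ref{e:fp}) is $\varepsilon$ times a uniformly bounded and uniformly Lipschitz map of the ball. For small $\varepsilon$ it is a contraction, with a fixed point $z=O(\varepsilon)$.

The function $u$ has a square integrable derivative, so it is continuous. Put $\eta[k]=-Lu[k]/(i\nu_k)$ for $k\ne0$, $\eta[0]=0$ and $p^D=-y[0]=-p^C[0]$. Give the turbines and their models the periodic response to $p^C$. Then (\ref{e:red}) holds for every Fourier coefficient.
\end{proof}

\subsection{The margin rule is sharp}
We now construct generators that satisfy (\ref{e:act}). We start on the real line, with errors made of pure delays.

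\begin{lem}\label{l:fleet}
Let $0<b<\delta<1/2$, $a=1-b$ and $\sigma(v)=[v]_{-a}^b$. There are finitely many weights $c_j>0$, delays $\tau_j,\tau_j'>0$ and continuous compactly supported functions $u_j$ with $\hat u_j(\nu)=O((1+\nu^2)^{-2})$ such that, for $H_j(s)=1+\delta(e^{-s\tau_j}-e^{-s\tau_j'})$,
\begin{equation}\label{e:neg}
\sum_jc_j\re\Big(\hat u_j(\nu)^\dagger H_j(i\nu)\,\widehat{\sigma(u_j)}(\nu)\Big)\le-(1+\nu^2)^{-3}\qquad\text{for all }\nu\in\mathbb R .
\end{equation}
\end{lem}
\begin{proof}
Call $v\in C_c^\infty(\mathbb R)$ an \emph{input} if $v=b$ on $[-1,1]$. Its \emph{output} for delays $\tau,\tau'$ is $\sigma(v)+\delta(\sigma(v)^\tau-\sigma(v)^{\tau'})$. Equal delays give the output $\sigma(v)$. Let $\mathcal Y$ be the cone of finite nonnegative combinations of outputs. The set $\mathcal Z=\mathcal Y\cap(-\mathcal Y)$ is a vector space. Fix a smooth $\kappa$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Call a compactly supported function \emph{remote} if its support does not meet $[-2,2]$.

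\emph{Step 1: $\mathcal Z$ contains $\kappa$ and all smooth remote functions.} If $z$ is smooth and remote with $|z|\le1$, the input $b(\kappa+z)$ with equal delays shows that
\begin{equation}\label{e:plus}
\kappa+z\in\mathcal Y .
\end{equation}
Next take the input $b\kappa-a\kappa^{-\tau}+b\kappa^{-2\tau}$ with delays $\tau$ and $2\tau$, where $\tau\ge5$. It takes values in $[-a,b]$, so $\sigma$ does not change it. Since $a+b=1$, its output is $(b-\delta)\kappa$ plus a combination of $\kappa^{\pm\tau}$ and $\kappa^{\pm2\tau}$ with coefficients independent of $\tau$.

Average these outputs over $\tau=5\cdot3^l$, $l=1,\dots,n$. The remote parts have disjoint supports, so their average is $O(1/n)$ uniformly. As $b<\delta$, we obtain $-\kappa+z_0\in\mathcal Y$ for a smooth remote $z_0$ with $|z_0|\le1/2$. Adding (\ref{e:plus}) shows that $\mathcal Y$ contains every smooth remote function bounded by $1/2$. Being a cone, it contains all of them, and then also $\pm\kappa$.

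\emph{Step 2: $\mathcal Z$ contains $g$ and $g_+$ for every $g\in C_c^\infty$.} Let $h\in C_c^\infty$, $h\le0$, and put $f=\sigma(h)$. Then $\sigma(-\frac bah)=-\frac baf$. If $h^\tau$ is remote, the inputs $b\kappa+h^\tau$ and $b\kappa-\frac bah^\tau$ with equal delays show that $f^\tau\in\mathcal Z$.

Now take a large $\tau$ and the input $b\kappa+h^{-\tau}$, with the delays $\tau$ and $2\tau$ in either order. The two outputs are
\[
\pm\delta f+b\kappa+f^{-\tau}\pm\delta\,(b\kappa^\tau-b\kappa^{2\tau}-f^\tau).
\]
All terms but the first lie in $\mathcal Z$, so $f\in\mathcal Z$. For small $h$ we have $f=h$, and such functions span $C_c^\infty$. Finally, given $g$, choose $\kappa_1\in C_c^\infty$ with values in $[0,1]$ and equal to $1$ on the support of $g$. For small $\epsilon>0$ the function $h=-a\kappa_1+\epsilon g$ is nonpositive and $\sigma(h)=-a\kappa_1+\epsilon g_+$. Hence $g_+\in\mathcal Z$.

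\emph{Step 3: a common pulse.} Let $g\ge0$ be nonzero, even, smooth and supported in $[-\frac12,\frac12]$, with $\hat g\ge0$. A convolution square of an even bump will do. By Step 2,
\[
\Theta(t)=g(t)e^{-|t|}=g(t)e^t-2\big(g(t)\sinh t\big)_+
\]
lies in $\mathcal Z$. So there are inputs $v_j$ with outputs $y_j$, and weights $c_j>0$, such that $\sum_jc_jy_j=-\Theta$. The transform $\hat\Theta=\pi^{-1}\hat g*(1+\nu^2)^{-1}$ lies between two positive multiples of $(1+\nu^2)^{-1}$.

Put $u_j=v_j+R\,\Theta*\Theta$ with $R>0$. The added pulse is nonnegative and supported in $[-1,1]$, where $v_j=b$. Thus $\sigma(u_j)=\sigma(v_j)$, and the left side of (\ref{e:neg}) equals
\[
-R\,\hat\Theta(\nu)^3+\sum_jc_j\re\big(\hat v_j(\nu)^\dagger\hat y_j(\nu)\big).
\]
The sum does not depend on $R$ and decays faster than any power of $\nu$. A large $R$ gives (\ref{e:neg}).
\end{proof}

\begin{theorem}\label{t:sharp}
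Let $0<r<\delta<1/2$, and let $\tilde F$ be any turbine model as in Section \ref{s:model}. There are a network without line limits or inter-area constraints, turbines, costs, control limits and a constant disturbance such that, for all sufficiently large caps, the following holds.
\begin{enumerate}
\item Every generator uses the model $\tilde F$ and has $\delta_j\le\delta$ and $r_j>r$.
\item The equilibrium of the controller, turbines and models is locally exponentially stable, up to adding a constant to all entries of $\eta$.
\item There is a periodic solution along which $p^C$ is not constant. Hence the scheme is not convergent.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $b\in(r,\delta)$ and take the data of Lemma \ref{l:fleet}. For large $\Omega$ put $P=\Omega^3$, and regard each $u_j$ as a $P$-periodic function, with $u_j[k]=\hat u_j(\nu_k)/P$. Let $N$ be the largest $k$ with $\nu_k\le\Omega$, and let $U_j$ consist of the harmonics of $u_j$ with $1\le|k|\le N$. The omitted terms give
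\[
\sup|U_j-u_j|=O(P^{-1}+\Omega^{-3})=O(\Omega^{-3}).
\]

The dead zone $D(v)=v-\sigma(v)$ is $1$-Lipschitz and vanishes on $[-b,b]$. So for large $\Omega$ the difference $D(U_j)-D(u_j)$ is $O(\Omega^{-3})$ and, within a period, vanishes outside the fixed support of $u_j$. Since $U_j[k]=u_j[k]$ for $1\le k\le N$, we get, uniformly in these $k$,
\[
P\,\sigma(U_j)[k]=\widehat{\sigma(u_j)}(\nu_k)+O(\Omega^{-3}).
\]
Also $\sigma(U_j)[0]=-D(U_j)[0]=O(1/P)$. With $\beta=0$, inequality (\ref{e:neg}) now gives
\[
P^2\Phi_k\le-(1+\nu_k^2)^{-3}+O(\Omega^{-3})\,(1+\nu_k^2)^{-2}.
\]
This is negative for large $\Omega$, because $1+\nu_k^2\le2\Omega^2$. Fix such an $\Omega$, large enough that also $|\sigma(U_j)[0]|<b-r$ for all $j$.

Replace each delay $e^{-s\tau}$ by the chain of lags $(1+s\tau/n)^{-n}$. For large $n$ the finitely many strict inequalities (\ref{e:act}) persist. A chain of lags has a nonnegative impulse response of integral one. So the new errors $E_j$ have $E_j(0)=0$ and $\delta_j\le\delta$. Put $F_j=\tilde F+E_j$ and apply Lemma \ref{l:net}, using $\sigma$ for the added generators as well. This proves item 3.

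An equilibrium of (\ref{e:red}) has $u^*=\beta^*\rho$, where $\sigma(\beta^*)$ is the $c_j$-weighted average of the means $\sigma(U_j+z_j)[0]$. For the added generators $\sigma(U_j)[0]=0$. Thus for small $\varepsilon$ such a $\beta^*$ exists and $|\beta^*|<b-r$. Each margin is then at least $b-|\beta^*|>r$, which proves item 1.

Near the equilibrium the system is linear, and $\re H_j(s)\ge1-2\delta>0$ for $\re s\ge0$. Suppose $s\ne0$ is an eigenvalue with $\re s\ge0$. The $u$-part of its eigenvector satisfies $su+s^{-1}L^2u+y=0$, where $y_j=H_j(s)u_j/w_j$ at generators and $y_j=0$ at loads. Therefore
\[
\re s\,\big(|u|^2+|Lu|^2/|s|^2\big)+\sum_{\text{generators}}\re H_j(s)\,|u_j|^2/w_j=0 .
\]
So $u$ vanishes at the generators, and $L^2u=-s^2u$. As $L\succeq0$, item 3 of Lemma \ref{l:net} gives $u=0$, and then the whole eigenvector is zero. For $s=0$ we have $u\in\mathbb R\rho$. Summing $L\eta=y$ gives $u=0$, and so $\eta\in\mathbb R\rho$. Hence the linear system is Hurwitz on each invariant hyperplane $\rho^T\eta=\mathrm{const}$.
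\end{proof}

The construction involves only the differences $E_j$. If the generators may use different models, all step responses can be taken monotone: let $F_j$ and $\tilde F_j$ be $(1-\delta)/(1+s)$ plus $\delta$ times the first and the second chain of lags, respectively. Note also that if the model of an added generator has no imaginary zeros, its mechanical power oscillates, and by (\ref{e:phys}) so do the frequencies.

\subsection{Convergence without a reserve margin}
Theorem \ref{t:margin} says nothing about an inexact generator that ends at a limit. This case can be handled if the errors are small beyond the imaginary axis. For $0<\zeta<1$ let
\[
\Sigma_\zeta=\{s\in\mathbb C:\ \re s\ge-\zeta|s|\}.
\]
Its boundary consists of the two rays of damping ratio $\zeta$.

\begin{theorem}\label{t:sector}
Suppose that for each generator there is $\zeta_j\in(0,1)$ such that $E_j$ has no poles in $\Sigma_{\zeta_j}$ and
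\[
m_j=\sup_{s\in\Sigma_{\zeta_j}}|E_j(s)|<\zeta_j^2 .
\]
Then the scheme is convergent for any network, costs, caps, limits, schedule and disturbance.
\end{theorem}
\begin{proof}
At load buses put $m_j=0$ and $\zeta_j=1/2$. Choose $\alpha\in(1,2)$ so close to $1$ that $m_j<\zeta_j^{1+\alpha}\sin(\pi\alpha/2)$ for all $j$. The plan is to show that $|\nu|^\alpha H_j(i\nu)$ is an unbounded multiplier of O'Shea--Zames--Falb type, by writing it in L\'evy--Khintchine form \cite{Sa}.

\emph{Step 1: the multiplier.} The inverse Fourier transform of $|\nu|^\alpha H_j(i\nu)$ is the distributional limit, as $\epsilon\downarrow0$, of
\[
\frac1\pi\re\int_0^\infty\nu^\alpha H_j(i\nu)\,e^{i\nu h-\epsilon\nu}\,d\nu .
\]
For $h\ne0$ rotate the path to $\arg\nu=\operatorname{sign}(h)\arcsin\zeta_j$. The point $i\nu$ stays in $\Sigma_{\zeta_j}$, and on the new path $|e^{i\nu h}|=e^{-\zeta_j|\nu h|}$. So away from $h=0$ the limit is a function, which we denote by $-k_j(h)$. Evaluating the contribution of $1$ and estimating that of $E_j$ gives
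\[
\left|k_j(h)-\frac{c_\alpha\sin(\pi\alpha/2)}{|h|^{1+\alpha}}\right|\le\frac{c_\alpha m_j}{(\zeta_j|h|)^{1+\alpha}},\qquad c_\alpha=\frac1\pi\int_0^\infty t^\alpha e^{-t}dt .
\]
Thus $k_j$ lies between two positive multiples of $|h|^{-1-\alpha}$. We claim that
\begin{equation}\label{e:lk}
|\nu|^\alpha H_j(i\nu)=\int_{\mathbb R}\big(1-e^{-i\nu h}-i\nu h\big)\,k_j(h)\,dh .
\end{equation}
Indeed, the inverse transforms of the two sides agree away from the origin, so the sides differ by a polynomial. Both are bounded on $\mathbb R$ by a multiple of $|\nu|^\alpha$. Since $1<\alpha<2$, the polynomial is zero.

\emph{Step 2: an energy estimate.} Fix a solution. Below, implied constants may depend on it, but not on $T>0$ or $h>0$. Write $\Delta_hf(t)=f(t+h)-f(t)$. Apply (\ref{e:pass}) to the solution and its translate. By Lemma \ref{l:basic},
\begin{equation}\label{e:inc}
\int_0^T\Delta_hu^T\Delta_hy\,dt\le\frac12|x(h)-x(0)|^2=O(\min\{h^2,1\}).
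\end{equation}

Let $u^\circ$ be the continuous function that equals $u$ on $[0,T]$, vanishes outside $[-1,T+1]$ and is affine on the two remaining intervals. Let $p^\circ$ be the corresponding saturated command, and let $y_j^\circ=p_j^\circ+e_j*p_j^\circ$. These functions lie in $H^1(\mathbb R)$ and are bounded and Lipschitz uniformly in $T$. We claim that
\begin{equation}\label{e:inc2}
\int_{\mathbb R}(\Delta_hu^\circ)^T\Delta_hy^\circ\,dt\le O(\min\{h^2,h\}).
\end{equation}
On $[0,T]$ the difference $y^\circ-y$ has an exponentially decaying derivative, by (\ref{e:y}). So on $0\le t\le T-h$ the integral differs from one of the form (\ref{e:inc}) by $O(h\min\{h,1\})$. The rest of the support of $\Delta_hu^\circ$ has measure at most $2+2h$, and the integrand there is $O(\min\{h^2,1\})$. This proves (\ref{e:inc2}).

Integrate (\ref{e:inc2}) against $h^{-1-\alpha}dh$ over $(0,\infty)$. The right side stays finite because $1<\alpha<2$. By Plancherel's theorem the left side becomes a positive multiple of
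\[
\sum_j\int|\nu|^\alpha H_j(i\nu)\,\widehat{u_j^\circ}(\nu)^\dagger\,\widehat{p_j^\circ}(\nu)\,d\nu .
\]
Substituting (\ref{e:lk}), we obtain
\[
\sum_j\int k_j(h)\int u_j^\circ(t)\big(p_j^\circ(t)-p_j^\circ(t-h)-h\,\dot p_j^\circ(t)\big)\,dt\,dh\le O(1).
\]
Fubini's theorem applies at both steps, since the signals are in $H^1$.

The term with $\dot p_j^\circ$ integrates to zero: it equals $h\int\dot u_j^\circ p_j^\circ\,dt$, and $\dot u_j^\circ p_j^\circ$ is the time derivative of a function of $u_j^\circ$. By (\ref{e:sat}), the rest of the inner integral is at least $\frac{w_j}2\int(p_j^\circ(t)-p_j^\circ(t-h))^2dt$. Letting $T\to\infty$ gives
\begin{equation}\label{e:fin}
\int_0^\infty\int_0^1|\Delta_hp^C(t)|^2\,dh\,dt<\infty .
\end{equation}

\emph{Step 3: the limit.} Since $p^C$ is bounded and Lipschitz, (\ref{e:fin}) implies $\sup_{0\le h\le1}|\Delta_hp^C(t)|\to0$. As $\int e_j=0$, equation (\ref{e:y}) then gives $y-p^C\to0$. By (\ref{e:pass}) and (\ref{e:coco}),
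\[
\frac d{dt}\,\frac12|x-x^*|^2\le-(p^C-p^*)^TW(p^C-p^*)+o(1).
\]
Integrate over $[t,t+\ell]$, on which $p^C$ is asymptotically constant. This yields
\[
\ell\,\limsup_{t\to\infty}\,(p^C-p^*)^TW(p^C-p^*)\le\frac12\sup_t|x-x^*|^2
\]
for every $\ell>0$. Hence $p^C\to p^*$.
\end{proof}

\section{Numerical examples}\label{s:ex}
We return to the turbine and governor of \cite{KBD},
\[
F_j(s)=\frac1{(1+sT^M_j)(1+sT^G_j)},\qquad
\tilde F_j(s)=\frac1{(1+s\tilde T^M_j)(1+s\tilde T^G_j)} .
\]
The numbers below come from evaluating these functions. No simulation is used.

\begin{prop}\label{p:safe}
If all ratios $\tilde T^M_j/T^M_j$ and $\tilde T^G_j/T^G_j$ lie in $[1/1.12,\,1.12]$, then the scheme is convergent for any network, costs, caps, limits, schedule and disturbance.
\end{prop}
\begin{proof}
For $z\in\Sigma_\zeta$ we have
\[
|1+z|^2\ge1-2\zeta|z|+|z|^2\ge\max\{1-\zeta^2,\ 2(1-\zeta)|z|\}.
\]
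So on $\Sigma_\zeta$ the derivative of $F_j$ with respect to the logarithm of either time constant has modulus at most $1/\big(2(1-\zeta)\sqrt{1-\zeta^2}\big)$. For $\zeta=0.6$ this gives $|E_j|\le(\ln1.12)/0.32<0.357<\zeta^2$. Theorem \ref{t:sector} applies.
\end{proof}

\begin{prop}\label{p:bad}
Let $T^M_j=T^G_j=1$ at all generators.
\begin{enumerate}
\item If $\tilde T^M_j=\tilde T^G_j=1/10$, there is a two-bus network with an unstable equilibrium.
\item If one generator has $\tilde T^M=\tilde T^G=1/3$ and four others have exact models, there is a $15$-bus network on which, for large caps, the scheme has a periodic solution with nonconstant $p^C$. This happens although $\re H_j(i\nu)>0$ for all $j$ and $\nu$.
\end{enumerate}
\end{prop}
\begin{proof}
1. Join two identical generators of cost $w$ by a line with parameter $\sqrt3/2$. Take $p^D=0$ and symmetric control limits. The antisymmetric mode of (\ref{e:red}) has the characteristic equation $s^2+3+sH(s)/w=0$. For large $w$ it has the root $s=i\sqrt3-H(i\sqrt3)/(2w)+O(w^{-2})$. This root is unstable, since
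\[
\re H(i\sqrt3)=1-\frac18-\frac{0.97}{1.03^2}<0 .
\]

2. For the inexact generator, $\re H(i\nu)=1+g(\nu^2)-g(\nu^2/9)$ with $g(x)=(1-x)/(1+x)^2$. This is positive for $\nu^2\le1$, where $g(\nu^2)\ge0$. For $\nu^2\ge1$ it is at least $1-\frac18-g(\frac19)=0.155$.

Take $N=2$ and $\nu_1=3/5$. To three decimals,
\[
H(i\nu_1)=0.458-0.279\,i,\qquad H(i\nu_2)=0.302+0.191\,i .
\]
Thus $\arg H(i\nu_1)\in(-\pi/2,-\pi/6)$ and $\arg H(i\nu_2)\in(\pi/6,\pi/2)$. The polynomial
\[
U(t)=\cos(\nu_1t+\tfrac\pi3)+\tfrac12\cos(\nu_2t-\tfrac\pi3)=\tfrac34-\big(\cos(\nu_1t+\tfrac\pi3)-\tfrac12\big)^2
\]
therefore has $\re(U[k]^\dagger H(i\nu_k))<0$ for $k=1,2$, and it attains its maximum at $t=0$. Add a small positive multiple of $\cos\nu_1t$ to $U$. The two inequalities persist, and $t=0$ becomes the only maximum in a period.

Take $\sigma(v)=[v]_0^1$ and let $\beta$ decrease to $-\max U$. The function $\sigma(\beta+U)$ concentrates at $t=0$, so $\sigma(\beta+U)[k]/\sigma(\beta+U)[0]\to1$ for $k=1,2$. Hence (\ref{e:act}) holds for some $\beta$, with $J_0=1$. Lemma \ref{l:net} gives a network with $J=5$ generators and $15$ buses.
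\end{proof}

Item 1 shows that Lemmas 4.6 and 4.7 of \cite{KBD} do not hold without a condition on the model. Proposition \ref{p:safe} supplies one under which the controls converge.

\section{Conclusion}\label{s:conc}
In disturbance based unified control, an error in the turbine model has to be covered by reserve. If only its $L^1$ size $\delta$ is known, a margin above $\delta$ guarantees convergence on every network, and for $\delta<1/2$ no smaller margin does. A small-signal study does not detect the failure. Errors that are small in a damping sector need no margin, and these include errors of up to a factor $1.12$ in the turbine and governor time constants.

Several questions remain. We have not treated the boundary case $\delta=r$, and we do not claim that the periodic solutions are attracting. The networks that prove sharpness are complete graphs, so sparse grids may admit a weaker rule. For the two-lag turbine, the largest factor that is safe on all networks lies between $1.12$ and $3$, and we have not determined it.

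\end{document}
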